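# THE PRICE OF THE WORST CASE FOR CONVEX CLASSES UNDER THE LOGARITHMIC SCORE

Claude

*Autonomous unpublished manuscript*

A predictor competes under the logarithmic score with the convex hull of a set of models. Suppose the minimax regret is $O(n^\gamma)$, with $0<\gamma<1/3$, when the covariates are i.i.d. and the outcomes follow a member of the hull. We prove that the minimax regret for arbitrary outcomes is also $O(n^\gamma)$ if the covariates are absent or announced in advance. If arbitrary covariates arrive one at a time, it is $O(n^{2\gamma/(2-\gamma)})$, and this exponent is the best possible. At $\gamma=1/3$ no bound exists. The sets of models, covariates and outcomes are finite, but the constants do not depend on their sizes, and probabilities may be arbitrarily small. As a consequence, maximum likelihood over any pointwise separable convex set of densities with Hellinger entropy $O(\varepsilon^{-p})$, $0<p<1$, converges at the rate $n^{-1/(2+p)}$ without a bracketing condition.

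*Key words and phrases.* Combining forecasts, worst-case behavior, redundancy, maximum likelihood, metric entropy.

## 1. Introduction and summary.

At time $t$ a covariate $x_t\in X$ is shown, a predictor $S$ announces a distribution $S_t$ on $Y$, and an outcome $y_t\in Y$ occurs. A *model* $f$ assigns a distribution $f(x,\cdot)$ on $Y$ to each $x$. Let $\mathscr D$ be a set of models and let $F$ be its convex hull. Unless we say otherwise, $X$, $Y$ and $\mathscr D$ are finite. The regret of $S$ against $f$ is

$$\mathrm{Reg}_n(S,f)=\sum_{t=1}^n\log\frac{f(x_t,y_t)}{S_t(y_t)}.$$

Sequences to which $f$ gives probability zero are ignored. How small can the regret be made? The answer depends on what is assumed about the data.

DEFINITION. The *redundancy* is
$$U(n)=\sup_\mu\inf_S\sup_{f\in F}E\,\mathrm{Reg}_n(S,f),$$
where the covariates are i.i.d. with law $\mu$ and the outcomes are drawn from $f$. The predictor knows $\mu$ and may see all the covariates in advance.

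DEFINITION. The *worst-case regrets*, with and without announced covariates, are
$$V_0(n)=\sup_{x^n}\inf_S\sup_{y^n}\sup_{f\in F}\mathrm{Reg}_n(S,f),\qquad V(n)=\inf_S\sup_{x^n,y^n}\sup_{f\in F}\mathrm{Reg}_n(S,f).$$

Clearly $U\le V_0\le V$. Without covariates, $U$ is the quantity bounded by Rissanen (1986), and Shtarkov (1987) showed that

$$V_0(n)=V(n)=\log\sum_{y^n}\max_{f\in F}\prod_{t=1}^nf(y_t).\tag{1}$$

Foster (1991) competed with the convex hull of $d$ predictors on every sequence, with regret of order $d\log n$ in the Brier score. Cover (1991) gives the same order for the logarithmic score. Foster noted that a guarantee on every sequence is also a guarantee in expectation, and he obtained only asymptotic results for infinite sets.

This paper goes in the opposite direction. We ask what a guarantee in expectation implies about every sequence, however large $\mathscr D$ may be. If all that is known is $U(m)\le Am^\gamma$ for every $m$, with $\gamma>0$, then the largest possible regrets are as follows.

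| | $V_0(n)$ | $V(n)$ |
|---|---|---|
| $\gamma<1/3$ | $n^\gamma$ | $n^{2\gamma/(2-\gamma)}$ |
| $\gamma\ge1/3$ | unbounded | unbounded |

The upper bounds hold up to constants depending on $A$ and $\gamma$. For large enough $A$, the one for $V(n)$ is attained to within a factor $\log^2n$. Thus below $1/3$, arbitrary outcomes cost only a constant factor, while unannounced covariates can cost a power of $n$. We make no claim of computational efficiency.

Stochastic rates are governed by Hellinger entropy [Haussler and Opper (1997), Yang and Barron (1999), Bilodeau, Foster and Roy (2023)]. Worst-case bounds have used stronger quantities. These are entropy in a supremum norm [Opper and Haussler (1999), Cesa-Bianchi and Lugosi (2001)] and sequential entropy [Bilodeau, Foster and Roy (2020), Jia, Polyanskiy and Rakhlin (2025)]. Liu, Attias and Roy (2024) extend (1) to covariates.

For squared error, Rakhlin and Sridharan (2014) observed that stochastic and worst-case rates agree when sequential and classical complexities do. Feder and Polyanskiy (2021) and Mourtada (2023) compare redundancy with worst-case regret in particular families. We know of no earlier bound on the worst-case logarithmic regret of a general convex class in terms of its redundancy alone. The standard rates for maximum likelihood likewise assume bracketing or a bound on empirical entropy [Birgé and Massart (1993), Wong and Shen (1995), van de Geer (1996)].

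## 2. Exploring redundancy.

Averaging the probabilities that several predictors give to each sequence defines a new predictor, their *mixture*. The regret of a uniform mixture of $M$ predictors exceeds that of each by at most $\log M$. Suppose that for every $\mu$ there is a list of $M$ models such that each $f$ is within Kullback–Leibler divergence $\kappa$ of one of them, on average over $\mu$. Then

$$U(m)\le\log M+m\kappa.\tag{2}$$

By Jensen's inequality, the list may be random (with a law not depending on $f$) and the choice from it may be randomized. Then $\kappa$ need only bound the expected divergence.

The next two examples have no covariates. They use the fact that (1) is nondecreasing in $n$.

EXAMPLE. Convexity is needed. For $i=1,\dots,N$, let $f_i$ put mass $N^{-1/2}$ on $i$ and the rest on $0$. For this set, without its convex hull, (2) gives
$$U(m)\le\min(1,mN^{-1/2})\log N\le2+4\log m.$$
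But $V_0(n)\ge\frac12\log N$, and $N$ is arbitrary.

EXAMPLE. The restriction $\gamma<1/3$ is needed. Let $Y$ have $2^h$ points, and take densities with respect to the uniform distribution. Let $F$ consist of all

$$f=\tfrac12+2^{-h-1}+\sum_{j=1}^h2^{-j-1}g_j,$$

where $g_j$ is any density that is constant on the $2^j$ dyadic blocks of level $j$. Since $\max_ff(y)\ge h/2$ for every $y$, we have $V_0(n)\ge\log(h/2)$, and $h$ is arbitrary.

Yet $U(m)=O(m^{1/3})$ uniformly in $h$. Fix $J$. For $j\le2J$, replace $g_j$ by the histogram of $n_j=\lceil4^J2^{-j}2^{|j-J|/2}\rceil$ draws from it. This has mean squared $L_2$ error at most $2^j/n_j$. For $j>2J$, replace $g_j$ by $1$, with $L_2$ error at most $2^{j/2}$. By the triangle inequality, the root mean square error in $f$ is $O(2^{-J})$. The new density is at least $1/2$, so the expected divergence is $O(4^{-J})$. The logarithm of the number of possible results is at most

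$$\sum_{j\le2J}\log\binom{n_j+2^j}{2^j}=O\Big(\sum_{j\le 2J}(1+|j-J|)\min(n_j,2^j)\Big)=O(2^J).$$

Now use (2) with $2^J\asymp m^{1/3}$.

From here on $0<\gamma<1/3$.

DEFINITION. An unbounded function $\rho:[1,\infty)\to[1,\infty)$ is a *regular rate* if $\log\rho(m)$ is concave in $\log m$ and $\rho(m)/m^\gamma$ is nonincreasing.

Examples are $Am^\gamma$ with $A\ge1$, and $Am^{\gamma'}(b+\log m)^r$ with $0\le\gamma'<\gamma$, $r>0$ and $b$ large.

For a distribution $\mu$ on $X$ and a function $w$ on $X\times Y$, write
$$\langle w\rangle=\sum_x\mu(x)\sum_yw(x,y),\qquad h^2(f,g)=\big\langle(\sqrt f-\sqrt g)^2\big\rangle.$$
We will use redundancy only through the following condition.

DEFINITION. Let $\alpha>1$. Let $s_0\ge1$, and let the ratios $s_{j+1}/s_j$ be positive, nonincreasing and at most $4^{-\alpha}$. The class $F$ satisfies *condition* (H) if, for every $\mu$ and $j\ge0$, it is a union of at most $\exp(3\cdot2^j)$ sets of squared $h$-diameter at most $s_j$.

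LEMMA 1. *Suppose $U(m)\le\rho(m)$ for all $m$, where $\rho$ is regular. Put $\rho(m)=\rho(1)m^\gamma$ for $0<m<1$, and define $m_j$ by $\rho(m_j)=2^j$. Then* (H) *holds with $s_j=24\cdot2^j/m_j$ and $\alpha=(1-\gamma)/(2\gamma)$.*

PROOF. The extended function $\log\rho$ is strictly increasing and concave in $\log m$, with slope at most $\gamma$. So $m_0\le1$, the sequence $\log m_j$ is convex, and $m_{j+1}\ge2^{1/\gamma}m_j$. This gives the conditions on $s_j$.

If $m_j<1$, one set suffices, since $h^2\le2$. Otherwise we use the bound of Haussler and Opper (1997). Let $m=\lceil m_j\rceil$, so that $U(m)\le2\cdot2^j$. Take $M$ members of $F$ whose pairwise squared distances exceed $s=s_j/4$. Let $p_1,\dots,p_M$ be the corresponding laws of $m$ observations, and draw the data from $p_I$ with $I$ uniform. The mutual information between $I$ and the data is at most $U(m)$. Replacing the posterior by weights proportional to $\sqrt{p_i}$, and then using Jensen's inequality, shows that it is at least

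$$E\log\frac{M\sqrt{p_I}}{\sum_i\sqrt{p_i}}\ge-\log E\Big[\frac1M\sum_i\sqrt{p_i/p_I}\Big]\ge-\log\big(M^{-1}+e^{-ms/2}\big).$$

Since $ms/2\ge3\cdot2^j$, this forces $M\le\exp(3\cdot2^j)$. The balls of squared radius $s$ around a maximal separated set form the cover. □

## 3. Results.

Throughout, $C$ is a constant that may change from line to line. Unless we say otherwise it depends only on $\gamma$, or only on $\alpha$ when just (H) is assumed.

THEOREM 1. *If $U(m)\le\rho(m)$ for all $m$, where $\rho$ is a regular rate, then $V_0(n)\le C\rho(n)$ for all $n$.*

THEOREM 2. *Under the same assumption, $V(n)\le C\rho(m)$ for every real $m\ge1$ such that $m\ge n\sqrt{\rho(m)}$. In particular, if $A\ge1$ and $U(m)\le Am^\gamma$ for all $m$, then*
$$V(n)\le CA^{2/(2-\gamma)}\,n^{2\gamma/(2-\gamma)}.$$

THEOREM 3. *For every $\gamma\in(0,1/3)$ and all large $n$, there is a finite set of models for binary outcomes whose convex hull satisfies $U(m)\le Cm^\gamma$ for all $m$ and*
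$$V(n)\ge\frac{n^{2\gamma/(2-\gamma)}}{C\log^2n}.$$

When $\rho$ is a power of $\log m$, Theorem 2 gives the same power of $\log n$. For finite $Y$, that theorem extends to arbitrary $X$ and $\mathscr D$. Indeed, predictors form a compact product of simplices, and each regret inequality is a closed condition involving finitely many covariates and members of $\mathscr D$.

The proofs come later in the section. The idea is to cover $F$ by ellipsoids and to place a Gaussian prior on each. A Gaussian error with standard deviation $\sigma$ in a probability $f$ costs about $\sigma^2/(\sigma+f)$. The difficulty is that the ellipsoids must be chosen in a Euclidean norm before $f$ is known, while the right weights $1/f$ can be very large. We therefore improve the weights in stages.

For a positive definite matrix $\Sigma$, put $\mathcal E(\Sigma,k)=\{w:w^T\Sigma^{-1}w\le k\}$. We write $\sigma$ for the vector of square roots of the diagonal entries of $\Sigma$. Every $w\in\mathcal E(\Sigma,k)$ satisfies $|w|\le\sqrt k\,\sigma$ coordinatewise.

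Our first claim rests on the following theorem of Pisier (1989, Corollary 7.16). *For each $\beta\in(0,2)$ there is $c_\beta$ such that every symmetric convex body $G\subset\mathbb R^D$ has a centered ellipsoid $\mathcal M$ with this property: for all $t\ge1$, at most $\exp(c_\beta D/t^\beta)$ translates of $t\mathcal M$ cover $G$, and at most that many translates of $tG$ cover $\mathcal M$.* Repeated splitting along the axes of an ellipsoid is also used by Hardt and Talwar (2010).

CLAIM A. *Give $\mathbb R^N$ the norm $\|w\|^2=\sum_z\omega(z)w(z)^2$, where $\omega>0$. Let $A$ be compact and convex, $k\ge1$ an integer and $\alpha>1$. Suppose that for each $j\ge0$, at most $\exp(k2^j)$ sets of diameter at most $\varepsilon2^{-j\alpha}$ cover $A$. Then there is $\Sigma$ with $\|\sigma\|^2\le C\varepsilon^2$ such that at most $e^{Ck}$ translates of $\mathcal E(\Sigma,k)$ cover $A$.*

PROOF. Put $W=A-A$ and $\varepsilon_j=\varepsilon2^{-j\alpha}$. Then $W$ is covered by $\exp(2k2^j)$ balls of radius $2\varepsilon_j$, and so is each orthogonal projection of $W$. Embed $\mathbb R^N$ isometrically in a Euclidean space $H_J$ of dimension $k2^J$. Let $\beta=1+1/\alpha$ and $\eta=(\alpha-1)/2$.

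Given $H_j$ of dimension $D=k2^j$, with $j\ge1$, let $G$ be the projection of $W$ on $H_j$ plus the ball of radius $\varepsilon_j$ in $H_j$. Let $\mathcal M$ be its ellipsoid. Then $\mathcal M$ is covered by $e^{CD}$ balls of radius $3\varepsilon_j$. Let $H_{j-1}$ be the span of the $D/2$ longest axes of $\mathcal M$. Projecting on $H_{j-1}$ and comparing volumes shows that the shortest of these axes has length at most $C\varepsilon_j$.

Let $E_j$ be the orthogonal complement of $H_{j-1}$ in $H_j$, and let $P_j$ be the projection on $E_j$. Then $P_j\mathcal M$ lies in a ball of radius $C\varepsilon_j$. Taking $t=2^{j\alpha/2}$ in Pisier's theorem, we cover $P_jW$ by $\exp(Ck2^{-j\eta})$ balls of radius $r_j=C\varepsilon2^{-j\alpha/2}$. The same statement holds for $j=0$ with $E_0=H_0$.

Multiplying these covers, we find that $e^{Ck}$ translates of $\{w:\|P_jw\|\le r_j\text{ for all }j\}$ cover $W$, and hence as many cover $A$. Put $\pi_j=(1-2^{-\eta})2^{-j\eta}$, so that $\sum\pi_j\le1$. The displayed set lies in the image of the unit ball under $T=\sum_jr_j\pi_j^{-1/2}P_j$, and

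$$\operatorname{tr}T^2\le\sum_jk2^jr_j^2/\pi_j\le Ck\varepsilon^2\sum_j2^{-j\eta}\le Ck\varepsilon^2.$$

Let $\xi$ be standard Gaussian in $H_J$, and let $\Sigma$ be the covariance matrix of the projection of $T\xi/\sqrt k$ on $\mathbb R^N$. The projection of our ellipsoid is $\mathcal E(\Sigma,k)$, and $\|\sigma\|^2\le\operatorname{tr}T^2/k$. □

Claim B turns an ellipsoid into a predictor. Comparing a Gaussian prior with its translate is a standard device [Kakade and Ng (2005)]. Here we must also turn a Gaussian vector into a model.

CLAIM B. *For each translate $g+\mathcal E(\Sigma,k)$ in $\mathbb R^{X\times Y}$, there is a predictor $S$ such that, for every model $f$ in that translate and all data,*
$$\mathrm{Reg}_n(S,f)\le\frac k2+2\sum_{t=1}^n\sum_y\frac{\sigma^2}{\sigma+f}(x_t,y).$$

PROOF. For $z\in\mathbb R^{X\times Y}$ put $\varphi_z=(z^2+\sigma^2)^{1/2}$, and define the model $q_z(x,y)=\varphi_z(x,y)/\sum_{y'}\varphi_z(x,y')$. Let $S$ be the mixture of the $q_z$ over $z\sim N(g,\Sigma)$. The divergence of $N(f,\Sigma)$ from $N(g,\Sigma)$ is at most $k/2$. So, changing measure and using Jensen's inequality,

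$$\mathrm{Reg}_n(S,f)\le\frac k2+\sum_tE\log\frac{f}{q_{f+Z}}(x_t,y_t),\qquad Z\sim N(0,\Sigma).$$

Fix a coordinate, and let $Z'$ be an independent copy of $Z$. Then
$$E\log\varphi_{f+Z}\ge E\log|f+Z+iZ'|\ge\log f.$$
The first step is Jensen's inequality in $Z'^2$. The second holds because $Z+iZ'$ is rotation invariant and the mean of $\log|f+re^{i\theta}|$ over $\theta$ is $\log\max(f,r)$. Also,
$$E\varphi_{f+Z}\le(f^2+2\sigma^2)^{1/2}\le f+\frac{2\sigma^2}{\sigma+f}.$$
Hence $E\log\sum_y\varphi_{f+Z}(x,y)\le2\sum_y\sigma^2/(\sigma+f)$, which completes the proof. □

The next claim bounds the cost of using a weight $1/\lambda$ in place of $1/f$.

CLAIM C. *Let $f,u\ge0$, $\sigma>0$ and $0<\lambda\le2(f+u)$ be functions on a measure space. Put $I=\int\sigma^2/\lambda$ and $R=\int u^2/(u+f)$. Then*
$$\int\frac{\sigma^2}{\sigma+f}\le4I+3\sqrt{IR}.$$

PROOF. Where $f\ge u$, we have $\lambda\le4f$, and the integrand is at most $4\sigma^2/\lambda$. Elsewhere, $\lambda\le4u\le8u^2/(u+f)$, and the integrand is at most $(\sigma/\sqrt\lambda)\sqrt\lambda$. Apply the Cauchy–Schwarz inequality. □

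We will repeatedly use the elementary bound

$$(f-f')^2/\lambda\le4(\sqrt f-\sqrt{f'})^2\quad\text{whenever }f,f'\le\lambda.\tag{3}$$

CLAIM D. *Under* (H), $\sum_y\max_{f\in F}f(x,y)\le Cs_0$ *for every $x$.*

PROOF. Restrict to the single covariate $x$. Put $\lambda=\max_Ff$, discard the outcomes where $\lambda=0$, and let $M=\sum_y\lambda$. By (3), Claim A applies with $\omega=1/\lambda$, $k=3$ and $\varepsilon^2=4s_0$. Choose one member of $F$ from each of the at most $C$ translates that meet $F$. Then $\lambda$ is at most the sum of these members plus $2\sqrt3\,\sigma$. Since $\sum_y\sigma\le(M\sum_y\sigma^2/\lambda)^{1/2}$, we get $M\le C+C\sqrt{s_0M}$. As $s_0\ge1$, the claim follows. □

We now prepare for Theorem 1. Assume (H), fix $J\ge0$, and let $\mu$ be the empirical distribution of the announced covariates. Discard the covariates that do not occur. The class $F$ is covered by at most $\exp(3\cdot2^J)$ compact convex sets
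$$F_g=\{f\in F:h^2(f,g)\le s_J\},\qquad g\in F.$$
Fix one of them. Since $a\le12(\sqrt a-\sqrt b)^2$ when $a\ge2b\ge0$, every $f\in F_g$ satisfies

$$\langle(f-2g)_+\rangle+\langle(g-2f)_+\rangle\le12s_J.\tag{4}$$

Choose $q>2$, depending only on $\alpha$, such that $\delta=1/(q-1)$ satisfies $(1-\delta)\alpha>1$. Put $c=(1-\delta)/2$.

DEFINITION. A compact convex set $A\subset F_g$ has *size at most $R$* if there is $u\ge0$ such that $\lambda=g+u$ is positive and
$$\langle u\rangle\le R,\qquad\big\langle\lambda^{1-q}(f-2\lambda)_+^q\big\rangle\le R\quad\text{for all }f\in A.$$

CLAIM E. *Let $j\ge0$, and let $A$ have size at most $R$, where $R\ge\max(s_j,s_J)$. Put $k=3\cdot2^j$ and $R'=R^{1-c}s_j^c$.*

(i) *At most $e^{Ck}$ translates of some $\mathcal E(\Sigma,k)$ cover $A$, and $\langle\sigma^2/(\sigma+f)\rangle\le CR'$ for all $f\in F_g$.*

(ii) *$A$ is a union of at most $e^{Ck}$ sets of size at most $C(R'+s_J)$.*

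PROOF. Use the norm $\|w\|^2=\langle w^2/\lambda\rangle$. Let $f,f'\in A$ satisfy $h^2(f,f')\le s\le R$. Put $M=4(R/s)^\delta$ and $v=\max(f,f')/\lambda$. By (3), the coordinates with $v\le M$ contribute at most $4Ms$ to $\|f-f'\|^2$. At the other coordinates,
$$(f-f')^2/\lambda\le\lambda v^2\le2^qM^{2-q}\lambda(v-2)^q,$$
so they contribute at most $2^{q+1}M^{2-q}R$. Since $\delta(q-2)=1-\delta$, we obtain
$$\|f-f'\|^2\le Cs^{1-\delta}R^\delta.$$

By (H), Claim A therefore applies with exponent $(1-\delta)\alpha$ and $\varepsilon^2=Cs_j^{1-\delta}R^\delta$. It gives the cover, with $\langle\sigma^2/\lambda\rangle\le C\varepsilon^2$. For $f\in F_g$, apply Claim C with $u+(g-2f)_+$ in place of $u$. By (4), this function has integral at most $13R$. Thus
$$\langle\sigma^2/(\sigma+f)\rangle\le C(\varepsilon^2+\varepsilon\sqrt R)\le CR',$$
which proves (i).

For (ii) we use the argument of the dual Sudakov inequality [Ledoux and Talagrand (1991), Section 3.3]. Put $b=\sigma+g$, and define a norm by $\|w\|_*^q=\langle b^{1-q}|w|^q\rangle$. If $Z\sim N(0,\Sigma)$, then (i) with $f=g$ gives
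$$E\|Z\|_*^q\le C\langle\sigma^2/b\rangle\le CR'.$$
So $P(\|Z\|_*\le t)\ge1/2$ for some $t$ with $t^q=CR'$.

For $w\in\mathcal E(\Sigma,k)$, a change of variables and symmetry give
$$P(\|Z-w\|_*\le t)=e^{-w^T\Sigma^{-1}w/2}\,E\big[\cosh(w^T\Sigma^{-1}Z);\ \|Z\|_*\le t\big]\ge\tfrac12e^{-k/2}.$$
Hence the ellipsoid contains at most $2e^{k/2}$ points at mutual distances greater than $2t$, and that many balls of radius $2t$ cover it. It follows that $A$ is a union of at most $e^{Ck}$ compact convex sets $A'$ of $\|\cdot\|_*$-diameter at most $4t$.

Choose $f_0\in A'$, and put
$$u'=(f_0-2g)_++(\sigma-g)_+,\qquad\lambda'=g+u'.$$
By (4) and (i), $\langle u'\rangle\le12s_J+2\langle\sigma^2/b\rangle\le C(s_J+R')$. Also $\lambda'\ge b/2$ and $2\lambda'\ge f_0$. So for every $f\in A'$,
$$\big\langle\lambda'^{\,1-q}(f-2\lambda')_+^q\big\rangle\le2^{q-1}\|f-f_0\|_*^q\le CR'.\qquad\square$$

PROOF OF THEOREM 1. We show that (H) implies, for every $J\ge0$,

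$$V_0(n)\le C(2^J+ns_J).\tag{5}$$

By Claim D, with $u=\max_Ff+1/|Y|$, the set $F_g$ has size at most $Ks_0$ for a large constant $K$. Let $L=\lceil1/c\rceil$. The ratios $s_{j+1}/s_j$ are nonincreasing and less than 1, so $s_j^{1-c}s_{j+L}^c\le s_{j+1}$.

Suppose $A$ has size at most $Ks_j$, where $j<J$. Claim E(ii), with index $j+L$, splits $A$ into at most $\exp(C2^j)$ sets of size at most $C(K^{1-c}+1)s_{j+1}$. This is at most $Ks_{j+1}$ if $K$ was chosen large enough in terms of $\alpha$. After $J$ steps, $F_g$ is a union of at most $\exp(C2^J)$ sets of size at most $Ks_J$.

Apply Claim E(i), with index $J$, to each of these sets, and apply Claim B to each resulting ellipsoid. Mix all the predictors, over all the centers $g$. The regret against any $f\in F$ is at most
$$C2^J+2n\langle\sigma^2/(\sigma+f)\rangle\le C(2^J+ns_J),$$
where $\sigma$ belongs to the piece containing $f$. This proves (5).

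Finally use Lemma 1, and take the least $J$ with $2^J\ge\rho(n)$. Then $2^J\le2\rho(n)$ and $m_J\ge n$, so $ns_J\le24\cdot2^J$. □

When the covariates are not announced, closeness on average over $\mu$ is not enough. The data can seek out exactly those covariates at which $f$ is much smaller than the center. We therefore use pointwise widths, which are larger by the factor $\sqrt k$.

Fix a probability distribution $P$ on those data sequences of length $n$ that have positive likelihood under some member of $F$. Let $f$ be a maximizer of the likelihood in $F$, and let $x$ be the covariate at a uniformly chosen time. These two random variables may be dependent.

DEFINITION. A *bracketed cover* is a finite family of compact convex sets $A\subset F$, with a rule assigning each member of $F$ to a set that contains it. Each $A$ carries a positive function $r_A$ such that $|f'-f''|\le r_A$ for all $f',f''\in A$. The *cost* of the cover is
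$$E\sum_y\frac{r_A^2}{r_A+f}(x,y),$$
where $A$ is the set assigned to $f$.

CLAIM F. *Assume* (H). *Take a bracketed cover of cost at most $R$, and let $j\ge0$, $k=3\cdot2^j$ and $a_j=2^js_j$. Each set $A$ is covered by at most $e^{Ck}$ translates of some $\mathcal E(\Sigma_A,k)$, where*
$$E\sum_y\frac{\sigma_A^2}{\sigma_A+f}(x,y)\le C\big(s_j+\sqrt{s_jR}\big).$$
*The intersections of the sets with these translates form a bracketed cover of cost at most $C(a_j+\sqrt{a_jR})$.*

PROOF. Let $\mu_A$ be the average of the uniform distribution on $X$ and the conditional law of $x$ given that $f$ is assigned to $A$. If that event is null, take $\mu_A$ uniform. Put $\lambda_A=r_A+\max_{f'\in A}f'$.

By (3) and (H), Claim A applies to $A$ with $\omega=\mu_A/\lambda_A$ and $\varepsilon^2=4s_j$. The conditional law of $x$ is at most $2\mu_A$, so
$$E\sum_y\frac{\sigma_A^2}{\lambda_A}(x,y)\le Cs_j.$$
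Moreover, $\lambda_A\le f+2r_A$ whenever $f\in A$. Apply Claim C with $u=r_A$, taking the measure to be the law of $(f,x)$ times counting measure on $Y$. This gives the first bound.

Each intersection may be given the width $2\sqrt k\,\sigma_A$. Claim C, with this function in place of $\sigma$, gives the second bound. □

PROOF OF THEOREM 2. Start with the single set $F$ and the width $\max_Ff+1/|Y|$. By Claim D, the cost is at most $Ka_0$ for a large constant $K$.

We have $a_{j+2}\le a_{j+1}$ and $a_ja_{j+2}\le a_{j+1}^2$. So Claim F, with index $j+2$, turns a cover of cost at most $Ka_j$ into one of cost at most $C(1+\sqrt K)a_{j+1}$. This is at most $Ka_{j+1}$ if $K$ is large. The number of sets is multiplied by at most $\exp(C2^j)$. After $J$ steps there are at most $\exp(C2^J)$ sets, and the cost is at most $Ka_J$.

Apply Claim F once more, with index $J$, and mix the predictors given by Claim B. The resulting predictor $S$ satisfies

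$$E_P\max_{f\in F}\mathrm{Reg}_n(S,f)\le C\big(2^J+n2^{J/2}s_J\big).\tag{6}$$

Consider the vectors, indexed by data sequences, that dominate the maximal regret of some predictor. They form a convex set, because predictors can be mixed and $-\log$ is convex. Since $P$ was arbitrary, the separating hyperplane theorem shows that the right side of (6) also bounds $V(n)$.

Now use Lemma 1, and take the least $J$ with $2^J\ge\rho(m)$. Then $2^J\le2\rho(m)$ and $m_J\ge m$, so
$$n2^{J/2}s_J\le n\sqrt{2\rho(m)}\cdot24\cdot2^J/m\le C2^J.$$
This proves the first statement. For the second, solve $m=n\sqrt{Am^\gamma}$. □

Because (5) does not involve the size of $Y$, it passes to general sample spaces. Call a set of densities *pointwise separable* if it has a countable subset such that every member is the pointwise limit of a sequence from that subset.

COROLLARY. *Let $F$ be a convex, pointwise separable set of probability densities with respect to a $\sigma$-finite measure. Suppose that, for every $\varepsilon>0$, at most $\exp(A\varepsilon^{-p})$ Hellinger balls of radius $\varepsilon$ cover $F$, where $0<p<1$. Put $\kappa_n=n^{p/(2+p)}$. The following hold with $C$ depending only on $A$ and $p$.*

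(a) $\displaystyle\log\int\sup_{f\in F}\prod_{t=1}^nf(y_t)\,dy^n\le C\kappa_n.$

(b) *Let $y_1,\dots,y_n$ be i.i.d. from $f\in F$, and let $u>0$. Outside an event of probability at most $e^{-u}$, every $\hat f\in F$ whose likelihood is at least that of $f$ satisfies $nh^2(\hat f,f)\le C(\kappa_n+u)$.*

PROOF. Condition (H) holds with $\alpha=1/p$ and $s_j=C4^{-j/p}$. Take the least $J$ with $2^J\ge\kappa_n$, so that $2^J+ns_J\le C\kappa_n$.

For (a), separability and monotone convergence reduce the problem to the convex hull of finitely many densities. Take their average as the dominating measure. Choose finite partitions along which the conditional expectations of these densities converge almost everywhere. Grouping outcomes does not increase Hellinger distances, so (1) and (5) give the bound for each partition. Fatou's lemma gives (a).

For (b), we combine (a) with a test in the style of Birgé (1983). Cover $F$ by at most $\exp(3\cdot2^J)$ subsets of diameter at most $\varepsilon=\sqrt{s_J}$. Let $B$ be one of them, choose $g\in B$, and put
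$$\psi=\frac{f-g}{f+g},\qquad\Delta=\int\frac{(f-g)^2}{f+g}\ge h^2(f,g),\qquad w=1+\frac\psi4,$$
with $0/0=0$. Suppose $\Delta\ge100\varepsilon^2$. For $f'\in B$, the Cauchy–Schwarz inequality gives
$$\int(f'-g)\psi\le2\varepsilon\sqrt\Delta+\varepsilon^2\le0.21\Delta.$$
Also $\int(g-f)\psi=-\Delta$, $\int f\psi^2\le\Delta$ and $1/w\le1-\psi/4+\psi^2/12$. Hence
$$\Big(\int f/w\Big)\Big(\int f'w\Big)\le\exp\big(-0.79\Delta/4+\Delta/12\big)\le e^{-\Delta/10}.$$

The normalized densities $f'w/\int f'w$, for $f'\in F$, form a convex set, which is pointwise separable by Scheffé's lemma. Since $3/4\le w\le5/4$, this set satisfies (H) with $7s_j$ in place of $s_j$. So (a) applies to it.

The probability that some $f'\in B$ has likelihood at least that of $f$ is at most
$$\int\Big(\prod_t\frac fw(y_t)\cdot\sup_{f'\in B}\prod_t(f'w)(y_t)\Big)^{1/2}dy^n\le\exp(C\kappa_n-n\Delta/20),$$
by the Cauchy–Schwarz inequality. If necessary, probabilities and integrals here are outer ones. Take a union bound over the sets $B$ with $n\Delta\ge C(\kappa_n+u)$. In every other set, $h(\hat f,f)\le\sqrt\Delta+\varepsilon$, which gives the stated bound. □

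It remains to show that the loss in Theorem 2 is real.

EXAMPLE. Let $D$ be a large integer, and put
$$m_*=(D\log D)^{1/\gamma},\qquad B=D^2/m_*,\qquad\theta=B/\sqrt D,\qquad a=B/D.$$
Then $B\le1/4$ and $\theta^2=a^2D$. A covariate is a pair $x=(i,v)$, with $1\le i\le D$ and $v\in\{0,1\}^{i-1}$. For $w\in[0,1]^D$, let the probability of the outcome 1 be

$$f_w(x)=\theta w_i+a\,t_w(x),\qquad t_w(x)=\sum_{l<i}|w_l-v_l|.$$

This is affine in $w$ and at most $2B$. So these models form the convex hull of the $2^D$ models with $w\in\{0,1\}^D$. The term $a\,t_w$ adds noise that hides $w_i$, unless $v$ is a good guess of the earlier coordinates. A sequence of covariates can guess them all, while an i.i.d. design cannot.

PROOF OF THEOREM 3. Draw $w$ uniformly from $\{0,1\}^D$. In phase $i=1,\dots,D$, show the covariate $(i,(w_1,\dots,w_{i-1}))$ for $\lceil1/\theta\rceil$ rounds, and draw the outcomes from $f_w$. At the start of the phase, $w_i$ is independent of everything seen. If $w_i=0$, every outcome in the phase is 0. If $w_i=1$, some outcome is 1 with probability at least $1-1/e$.

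The expected regret in the phase is at least the mutual information between $w_i$ and its outcomes, which is at least an absolute positive constant. Further rounds drawn from $f_w$ add nonnegative expected regret. Hence $V(n)\ge D/C$ whenever $n\ge D\lceil1/\theta\rceil$. Now
$$D\lceil1/\theta\rceil\le2D^{1/\gamma-1/2}(\log D)^{1/\gamma},$$
so for large $n$ we may take $D=\lfloor n^{2\gamma/(2-\gamma)}/\log^2n\rfloor$.

To bound $U$, fix a design $\mu$ and a power of two $\tau\le D$, and put $\beta=B/\tau$, so that $\beta\ge a$. We describe $f_w$ approximately by a short message, using shared randomness.

First, share $\tau$ independent uniform coordinates $l_1,\dots,l_\tau$. The message contains independent bits $b_s$ with means $w_{l_s}$. The estimate
$$\hat t(x)=\frac D\tau\sum_{s:\,l_s<i}|b_s-v_{l_s}|$$
has mean $t_w(x)$ and variance at most $Dt_w(x)/\tau$. Thus $E(a\hat t-at_w)^2\le\beta f_w$ at every $x$.

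Second, share $D^2$ independent covariates drawn from $\mu$. For each level $\ell=1,2,4,\dots,\tau$, consider the shared covariates with $t_w\le\ell$. If there are any, select one, $(i^*,v^*)$, with the largest first component. The message names it. It also lists the coordinates $l<i^*$ with $|w_l-v^*_l|>\sqrt{\ell/\tau}$, of which there are at most $\sqrt{\ell\tau}$. For these coordinates and for $i^*$, it gives $w_l$ to within $1/D$. This determines $w_1,\dots,w_{i^*}$ to within $\sqrt{\ell/\tau}$.

Estimate each $w_i$ by the value $\tilde w_i\in[0,1]$ from the lowest level that determines it, and by 0 if no level does. The logarithm of the number of possible messages is at most $C\tau\log D$.

Let $x=(i,v)$ be a fresh draw from $\mu$. Call it *bad* if, at some level $\ell\ge t_w(x)$, no covariate was selected or $i>i^*$. By exchangeability, each level makes $x$ bad with probability at most $1/(D^2+1)$. So $x$ is bad with probability at most $1/D$.

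If $x$ is not bad, then $(\tilde w_i-w_i)^2\le(2t_w(x)+1)/\tau$. This follows from the construction when $t_w(x)\le\tau$, and is trivial otherwise. Therefore
$$\theta^2(\tilde w_i-w_i)^2\le\beta a(2t_w+1)\le2\beta(f_w+\beta).$$
If $x$ is bad, we use $\theta^2/(f_w+\beta)\le\theta^2/\beta=a\tau\le\beta D$. Altogether, $\hat f=\theta\tilde w_i+a\hat t$ satisfies
$$E\,\frac{(\hat f-f_w)^2}{f_w+\beta}\le C\beta.$$

Forecast with $g=\min(\hat f+\beta,1/2)$. For $f\in[0,1/2]$ and $g\in[\beta,1/2]$, the Bernoulli divergence of $f$ from $g$ is at most
$$6\log(1/\beta)\,\frac{(f-g)^2}{f+g}.$$
To check this, use the chi-square bound when $f\le2g$, and the bound $f\log(f/g)$ otherwise. Since $\log(1/\beta)\le C\log D$, the expected divergence is at most $C\beta\log D$. By (2),
$$U(m)\le C(\tau+mB/\tau)\log D.$$

For $1\le mB\le D^2$, choose $\tau$ within a factor of 2 of $\sqrt{mB}$. For $mB<1$, the constant forecast $B$ gives $U(m)\le2mB$. In both cases, that is, for all $m\le m_*$,
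$$U(m)\le C\sqrt{mB}\,\log D=Cm_*^\gamma(m/m_*)^{1/2}\le Cm^\gamma.$$

For $m>m_*$, round $w$ to a grid of mesh $1/m$, add $1/m$ to the forecast, and truncate at $1/2$. The divergence is at most $8/m$, so (2) gives $U(m)\le D\log(m+1)+8$. Since $\log m_*\le C\log D$, this is at most $C(m/m_*)^\gamma D\log D=Cm^\gamma$. □
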